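# Entropy-regularized neural natural actor-critic without distribution mismatch conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural actor-critic (NAC) fits each update to samples from the current policy, so its errors are controlled only where that policy goes. Analyses on general state spaces therefore assume a bounded distribution mismatch. In addition, they either assume that the iterates explore the actions or pay a factor exponential in $1/\lambda$, where $\lambda$ is the regularization parameter. We determine what NAC achieves without these conditions. If the updates have on-policy mean-square error $\delta$, then the last iterate is $\tilde O(\delta^\kappa)$-optimal in every discounted Markov decision process with a finite action set $\mathcal A$, uniformly in $\lambda\ge0$, where
$$\kappa=\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{\log(|\mathcal A|/\gamma)}\Big\}.$$
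If the initial distribution covers the states of the optimal policy, the bound becomes $\tilde O\big(\sqrt{|\mathcal A|^{1/(1-\gamma)}\delta}\big)$. Both the exponent $\kappa$ and the factor $|\mathcal A|^{1/(1-\gamma)}$ are optimal. As a consequence, neural NAC reaches global near-optimality with width and sample size polynomial in $1/\epsilon$, with no mismatch assumption.

## 1 Introduction

Natural actor-critic alternates between evaluating the current policy and taking a natural gradient step. With function approximation, both operations are accurate only in mean square under the visitation distribution of the current policy. The usual proof of global optimality needs accuracy under the distribution of an optimal policy. A distribution mismatch coefficient connects the two.

Cayci, He and Srikant [1] split this coefficient into a state part and an action part. They assume that the state part is bounded, which is their *weak* mismatch condition. They bound the action part by *persistence of excitation*: regularization, clipping and averaging keep all action probabilities above roughly $e^{-2R/\lambda}/|\mathcal A|$, where $R$ is the clipping radius. Their error terms are multiplied by the inverse of this floor. For the unregularized objective, they impose a *strong* mismatch condition on the state-action distributions of all iterates.

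This leaves a basic question about the algorithm itself.

*If we assume neither condition and do not use the probability floor, how much does on-policy accuracy alone guarantee?*

The difficulty is a feedback loop. An error at a rarely visited state can make the path to that state look bad. The path is then visited less often, which permits larger errors. We show that this loop costs only a power of the error, and we identify the power.

### 1.1 Main Contributions

- *A sharp bound without mismatch conditions:* On-policy error $\delta$ yields suboptimality $\tilde O(\delta^\kappa)$ (Theorem 1). The errors may be biased and adversarial. The bound does not depend on the state space and does not deteriorate as $\lambda\downarrow0$.

- *The exact cost of on-policy action sampling:* When the initial distribution covers the optimal states, the factor $e^{2R/\lambda}$ can be replaced by $|\mathcal A|^{1/(2(1-\gamma))}$ (Theorem 2). Theorem 3 gives matching lower bounds for both results.

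- *Width and sample complexity of neural NAC:* We obtain guarantees under sampling and realizability assumptions alone (Corollary 1). We also remove the requirement in [1] that all soft Q-functions be combinations of finitely many fixed functions.

### 1.2 Related Work

*Policy optimization with function approximation:* The analyses in [1–5] transfer errors through concentrability coefficients or related conditions. Other approaches modify the algorithm, for example with exploration bonuses [9] or a separate behavior policy [10]. Loss of coverage during policy optimization is studied in the setting of post-training in [11].

*Implicit exploration:* The closest works are [6] and [7]. Hu, Ji and Telgarsky [6] show that actor-critic remains in a Kullback–Leibler ball around an optimal policy. They consider finite-state linear MDPs with an irreducible optimal policy, and their constants depend on the MDP. Li and Lan [7] show that tabular policy mirror descent keeps the probabilities of optimal actions bounded below, at a cost exponential in the horizon for the Kullback–Leibler divergence. They assume mixing and a positive minimum state probability; see also [8].

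We take from these works the idea that a regret bound valid at every state protects the optimal actions. In our setting no such bound holds, because some states may never be learned. To our knowledge, neither the exponent $\kappa$ nor the tight factor in Theorem 2 has been established before.

*Analysis techniques:* Lemma 2 is an inexact version of the improvement property in [12], and Lemma 3 is a pointwise version of the drift inequality in [1, 2]. Lemma 5 is in the spirit of Khas'minskii's lemma [14]. Our first lower bound uses a chain, as in [13]. Exponents of a similar form arise in open-loop planning [15]. The critic analysis follows [16].

### 1.3 Notation

We write $H=1/(1-\gamma)$ and $z^\pm=\max\{\pm z,0\}$. The letters $C$ and $c$, without subscripts, denote absolute constants. The notation $\tilde O$ hides logarithms and fixed problem parameters. As in [1], $\mathcal B_{m,R}(v)$ is the set of $m\times d$ matrices whose rows are within Euclidean distance $R/\sqrt m$ of the corresponding rows of $v$.

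## 2 Background and Problem Setting

### 2.1 Markov Decision Processes

Let $\mathcal S$ be a standard Borel state space and $\mathcal A$ a finite set of at least two actions. Rewards lie in $[0,r_{\max}]$, the discount factor is $\gamma\in(0,1)$, and the initial distribution is $\mu$. For a function $g$ on states, we write $Pg(s,a)=\int g(s')P(ds'|s,a)$ and $g(\mu)=\int g\,d\mu$. Expectation over a trajectory of $\pi$ is denoted by $\mathbb E^\pi$, and $d_\mu^\pi$ is the normalized discounted state visitation distribution.

For $\lambda\ge0$, define
$$V_\lambda^\pi(s)=\mathbb E^\pi\Big[\sum_{h\ge0}\gamma^h\big(r(s_h,a_h)-\lambda\log\pi(a_h|s_h)\big)\,\Big|\,s_0=s\Big],$$
$$Q_\lambda^\pi=r+\gamma PV_\lambda^\pi,\qquad A_\lambda^\pi=Q_\lambda^\pi-\lambda\log\pi-V_\lambda^\pi .$$
Fix a policy $\pi^*$ that is optimal from every state. Then $A_\lambda^{\pi^*}(s,a)=0$ whenever $\pi^*(a|s)>0$. The performance difference lemma [1, Lemma 4] states that
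$$V_\lambda^{\pi'}(s)-V_\lambda^\pi(s)=\mathbb E^{\pi'}\Big[\sum_{h\ge0}\gamma^h\Big(A_\lambda^\pi(s_h,a_h)-\lambda\log\frac{\pi'(a_h|s_h)}{\pi(a_h|s_h)}\Big)\Big|\,s_0=s\Big].\tag{1}$$

### 2.2 Natural Policy Gradient with On-Policy Errors

Let $\|\cdot\|_t$ be the norm of $L^2(d_\mu^{\pi_t}\otimes\pi_t)$. To *center* a function of $(s,a)$ means to subtract its mean under $\pi_t(\cdot|s)$. Centering does not increase $\|\cdot\|_t$.

**Definition 1.** Let $B\ge H(r_{\max}+\lambda\log|\mathcal A|)$ and $0<\delta\le1/e$. A random sequence $\pi_0,\dots,\pi_T$ is a *$(B,\delta)$-accurate run* with step-size $\eta>0$ if $\pi_0$ is uniform and
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)^{1-\eta\lambda}\exp\big(\eta[Q_\lambda^{\pi_t}(s,a)+\xi_t(s,a)]\big),\tag{2}$$
where each error $\xi_t$ is centered, $|\xi_t|\le B$, and $\mathbb E\|\xi_t\|_t^2\le B^2\delta$.

We write $\Delta_t=V_\lambda^{\pi^*}(\mu)-V_\lambda^{\pi_t}(\mu)$ for the optimality gap.

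## 3 Natural Actor-Critic with Neural Network Approximation

In this section, state-action pairs $x=(s,a)$ lie in the unit ball of $\mathbb R^d$. We recall the algorithm of [1].

**Assumption 1** (Sampling oracle). Independent transitions can be drawn from $d_\mu^{\pi_t}\otimes\pi_t$.

### 3.1 Actor Network

The policy is $\pi_t(\cdot|s)\propto\exp f_t(s,\cdot)$, where $f_t=f_{\theta(t)}$ and
$$f_\theta(x)=\frac1{\sqrt m}\sum_{i=1}^m o_i\,(\theta_i^\top x)^+ .$$
The initialization is symmetric. For $i\le m/2$, the weights $\theta_i(0)=\theta_{i+m/2}(0)$ are independent standard Gaussian vectors, and $o_i=-o_{i+m/2}$ are random signs that are not trained. Hence $f_0=0$ and $\pi_0$ is uniform.

Let $\widehat\Xi_t$ be the centered output of the critic. Starting from zero, the actor takes $N$ steps of projected stochastic gradient descent (SGD), with step-size $N^{-1/2}$, on
$$\tfrac12\|\nabla^\top\log\pi_t\,u-\widehat\Xi_t\|_t^2,\qquad u\in\mathcal B_{m,R}(0).$$
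With $u_t$ the average iterate, it sets
$$\theta(t+1)=\theta(t)+\eta\big[u_t-\lambda(\theta(t)-\theta(0))\big].$$

### 3.2 Critic Network

The critic $\widehat Q_W$ is a freshly initialized network of the same form and width $m'$. It takes $T'$ steps of size $(T')^{-1/2}$ along
$$\big(r(x)+\gamma[\widehat Q_W(x')-\lambda\log\pi_t(a'|s')]-\widehat Q_W(x)\big)\nabla\widehat Q_W(x),$$
where $x'=(s',a')$ is the next on-policy pair. Each step is projected onto $\mathcal B_{m',R}(W(0))$. The output $\overline Q_t$ is the network at the average weights.

We attach the entropy bonus to $a'$, whereas [1] attaches it to $a$. This lets the two networks share one realizability assumption, and it makes no difference when $\lambda=0$.

**Assumption 2** (Realizability). For some $\bar\nu\le R$, every $Q_\lambda^{\pi_t}$ belongs to
$$\mathcal F_{\bar\nu}=\Big\{x\mapsto\mathbb E_{w\sim\mathcal N(0,I_d)}\big[v(w)^\top x\,\mathbb 1\{w^\top x>0\}\big]:\ \sup_w\|v(w)\|_2\le\bar\nu\Big\}.$$

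## 4 Main Results: Sharp Performance Bounds under On-Policy Errors

Throughout, let
$$n=\lceil4H\log(T/\delta)\rceil,\qquad K_0=H\log|\mathcal A|+2,\qquad \Gamma_T=\frac{K_0e^{-\eta\lambda T/2}}{\eta T}+8HB^2\eta T\delta .$$
In Theorems 1–3, the step-size satisfies $\eta\le1/(10nB)$.

### 4.1 Performance Bounds without a Distribution Mismatch Condition

**Theorem 1.** For every MDP and every $\lambda\ge0$, each $(B,\delta)$-accurate run satisfies
$$\mathbb E\Delta_T\le\Gamma_T+C\gamma^{-1}n^{11}K_0^2\,B\,\delta^\kappa .$$

If $\eta TB$ is of order $\delta^{-1/2}$, then $\Gamma_T=O(K_0B\sqrt\delta)$, and therefore $\mathbb E\Delta_T=\tilde O(\delta^\kappa)$.

### 4.2 Performance Bounds under an Exploratory Initial Distribution

**Theorem 2.** Suppose that $d_\mu^{\pi^*}\ll\mu$ and $C_\mu^2:=\mathbb E_\mu[(d_\mu^{\pi^*}/\mu)^2]<\infty$. For every $\lambda\ge0$, each $(B,\delta)$-accurate run satisfies
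$$\mathbb E\Delta_T\le\Gamma_T+Cn^5K_0\,C_\mu B\sqrt{|\mathcal A|^H\delta}.$$

**Remark 1** (Persistence of excitation). The hypothesis involves neither the iterates nor the actions. It is weaker than the sufficient condition $\|d_\mu^{\pi^*}/\mu\|_\infty<\infty$ in [1, Remark 3]. Neither theorem uses a floor on the action probabilities. The exploration comes from the uniform initial policy and the small step-size, and it is present even when $\lambda=0$.

### 4.3 Lower Bounds

**Theorem 3.** Fix $\gamma,|\mathcal A|,B,\delta,T$ and $\eta$.

(a) Suppose that $\gamma|\mathcal A|\ge1$ and $0\le\lambda\le B/(4n\log(n|\mathcal A|))$. There is a finite MDP with a $(B,\delta)$-accurate run such that
$$\Delta_t\ge\frac{\gamma B\delta^\kappa}{8n}\quad\text{for all }t\le T.$$

(b) Suppose that $\lambda=0$ and $\sqrt{|\mathcal A|^H\delta}\le c/(H^2\log|\mathcal A|)$. There is a three-state MDP with $C_\mu\le\sqrt3$ and a $(B,\delta)$-accurate run such that
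$$\Delta_t\ge\frac{\gamma B}{12}\sqrt{|\mathcal A|^H\delta}\quad\text{for all }t\le T.$$

Part (b) also shows that the exponent $\kappa=1/2$ in Theorem 1 is optimal when $\gamma|\mathcal A|<1$.

### 4.4 Sample Complexity and Overparameterization Bounds

**Proposition 1.** Let Assumptions 1 and 2 hold, with $\eta\lambda\le1$ and $B\ge10R+H(r_{\max}+\lambda\log|\mathcal A|)$. Neural NAC produces a $(B,\delta)$-accurate run whenever
$$C\Big(\frac{d\log m+(R\eta T)^2}{m}+\frac1{\sqrt N}+H^2\frac{d\log m'+R^2}{m'}+\frac H{\sqrt{T'}}\Big)\le\delta\le\frac1e .$$

**Corollary 1.** Let Assumptions 1 and 2 hold, let $\lambda\in[0,1]$, and put $\bar\lambda=\max\{\lambda,\epsilon\}$. Neural NAC achieves $\mathbb E\Delta_T\le\epsilon$ with:

- *iteration complexity:* $T=\tilde O(1/\bar\lambda)$;
- *actor width:* $m=\tilde O(\bar\lambda^{-2}\epsilon^{-1/\kappa})$;
- *critic width:* $m'=\tilde O(\epsilon^{-1/\kappa})$;
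- *samples per iteration:* $N,T'=\tilde O(\epsilon^{-2/\kappa})$.

The hidden constants depend only on $\gamma,|\mathcal A|,r_{\max},R$ and $d$. If $C_\mu<\infty$, then $\kappa$ can be replaced by $1/2$, with constants that also depend on $C_\mu$.

### 4.5 Comparison With Prior Works

The table omits logarithms. In its first row, the constants contain factors $e^{O(R/\lambda)}$.

| Result | Mismatch condition | Objective | Actor, critic width | Samples |
|---|---|---|---|---|
| [1, Cor. 1] | States | Regularized | $\epsilon^{-4},\ \epsilon^{-2}$ | $\epsilon^{-5}$ |
| [1, Cor. 2] | States and actions, all iterates | Unregularized | $\epsilon^{-8},\ \epsilon^{-2}$ | $\epsilon^{-6}$ |
| Corollary 1 | $C_\mu<\infty$ | Either | $\epsilon^{-4},\ \epsilon^{-2}$ | $\epsilon^{-5}$ |
| Corollary 1 | None | Either | $\epsilon^{-2-1/\kappa},\ \epsilon^{-1/\kappa}$ | $\epsilon^{-1-2/\kappa}$ |

Theorem 3 establishes optimality over all errors allowed by Definition 1. We do not claim that the widths, the sample sizes or the powers of $n$ are optimal.

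## 5 Finite-Time Analysis

Throughout this section, let
$$\rho=1-\eta\lambda,\qquad\omega_t=\eta\sum_{i<t}\rho^i,\qquad\text{so that}\quad\lambda\omega_t=1-\rho^t .$$

### 5.1 Analysis of the Neural Networks

The following lemma is proved in Appendix A.

**Lemma 1.** For $R_0>0$, there are functions $\zeta\ge0$ and $\chi\in[0,1]$ of the initialization such that $\mathbb E[\zeta^2+\chi^2]\le C(d\log m+R_0^2)/m$ and the following hold uniformly over $\|x\|_2\le1$.

(i) For every $g\in\mathcal F_{\bar\nu}$, some $u\in\mathcal B_{m,\bar\nu}(0)$ satisfies $|\nabla^\top f_0\,u-g|\le\bar\nu\zeta$.

(ii) If $\theta,\theta'\in\mathcal B_{m,R_0}(\theta(0))$ and $u\in\mathcal B_{m,R_1}(0)$, then $|(\nabla f_\theta-\nabla f_{\theta'})^\top u|\le R_1\chi$.

*Proof of Proposition 1.* By induction, $\theta(t)\in\mathcal B_{m,R\omega_t}(\theta(0))$. In particular, $\lambda|f_t|\le R$. Apply Lemma 1 with $R_0=R\eta T$. Integrating the gradient along the segments from $\theta(0)$ to $\theta(t)$ and from $\theta(t)$ to $\theta(t+1)$ gives
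$$f_{t+1}=\rho f_t+\eta(\nabla^\top f_t\,u_t+\iota_t),\qquad|\iota_t|\le3R\chi .$$
Thus (2) holds with $\xi_t$ the centered version of $\nabla^\top f_t\,u_t+\iota_t-Q_\lambda^{\pi_t}$, and $|\xi_t|\le10R$.

By Lemma 1, some feasible $u$ satisfies
$$\|\nabla^\top\log\pi_t\,u-\widehat\Xi_t\|_t\le R(\zeta+\chi)+\|\overline Q_t-Q_\lambda^{\pi_t}\|_t .$$
The actor's loss is convex, its domain has diameter $2R$, and its stochastic gradients have norm at most $8R$. Projected SGD therefore has expected excess loss at most $CR^2/\sqrt N$. Hence
$$\mathbb E\|\xi_t\|_t^2\le CR^2\big(\mathbb E[\zeta^2+\chi^2]+N^{-1/2}\big)+C\,\mathbb E\|\overline Q_t-Q_\lambda^{\pi_t}\|_t^2.\tag{3}$$

For the critic, condition on $\pi_t$ and on its initialization. Let $\zeta',\chi'$ be given by Lemma 1 with width $m'$ and $R_0=R$. Put $W^*=W(0)+u$, where $u$ approximates $Q_\lambda^{\pi_t}$ as in (i), and let $F_W=\widehat Q_W-Q_\lambda^{\pi_t}$. Every feasible $W$ satisfies
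$$|\nabla^\top\widehat Q_W(W-W^*)-F_W|\le\iota:=R(\zeta'+2\chi').$$

Let $P_t$ be the transition operator on pairs under $\pi_t$. The measure $\nu=d_\mu^{\pi_t}\otimes\pi_t$ satisfies $\gamma\nu P_t\le\nu$, so $\|\gamma P_tF\|_t\le\sqrt\gamma\|F\|_t$ for all $F$. The mean update direction $\bar g=\mathbb E_\nu[(\gamma P_tF_W-F_W)\nabla\widehat Q_W]$ thus obeys
$$\bar g^\top(W-W^*)\le-(1-\sqrt\gamma)\|F_W\|_t^2+2\iota\|F_W\|_t\le-\frac{\|F_W\|_t^2}{4H}+4H\iota^2 .$$
Each sampled direction has norm at most $B$. Telescoping $\|W(j)-W^*\|_2^2$ yields
$$\frac1{T'}\sum_{j<T'}\mathbb E\|F_{W(j)}\|_t^2\le\frac{4HB^2}{\sqrt{T'}}+16H^2\iota^2 .$$
By (ii), $\overline Q_t$ differs from the average of the functions $\widehat Q_{W(j)}$ by at most $2R\chi'$. Substitution into (3) completes the proof. ∎

### 5.2 Approximate Policy Improvement

From now on we take $B=1$, by dividing $r,\lambda,\xi_t$ by $B$ and multiplying $\eta$ by $B$. Then $n\ge4H$, $\gamma^n\le\delta$ and $\lambda H\log|\mathcal A|\le1$. Lemmas 2–5 hold for each realization of the run.

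Define
$$L_t=V_\lambda^{\pi^*}-V_\lambda^{\pi_t}\in[0,1],\qquad\mathcal E_t(s)=\mathbb E^{\pi_t}\Big[\sum_{h\ge0}\gamma^h\big(\xi_t(s_h,a_h)^2+\delta\big)\Big|\,s_0=s\Big].$$
We have $\mathcal E_t\le2H$ and $\mathbb E\,\mathcal E_t(\mu)\le2H\delta$. Write (2) as
$$\pi_{t+1}=\pi_t\exp\big(\eta(A_\lambda^{\pi_t}+\xi_t)\big)/Z_t(s).$$
Since $A_\lambda^{\pi_t}+\xi_t$ is centered, Jensen's inequality gives $Z_t\ge1$.

**Lemma 2.** At every state, $L_{t+1}-L_t\le-\eta^{-1}\log Z_t+4\eta\,\mathcal E_t$.

*Proof.* Fix $s$. Let $p=\pi_t(\cdot|s)$, $p'=\pi_{t+1}(\cdot|s)$ and $v(s)=\mathbb E_p\xi_t^2$. The conditional mean of the summand in (1) is
$$g(s)=(\eta^{-1}-\lambda)D_{KL}(p'\|p)+\eta^{-1}\log Z_t(s)-\mathbb E_{p'}\xi_t .$$
The Gibbs variational inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
$$2\eta\,\mathbb E_{p'}\xi_t\le D_{KL}(p'\|p)+4\eta^2v(s).$$
Since $\eta\lambda\le1/2$, it follows that $g\ge\eta^{-1}\log Z_t-2\eta v$.

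Unrolling (2) shows that $\lambda\log\pi_t(\cdot|s)$ has oscillation at most $3$. Hence $|A_\lambda^{\pi_t}+\xi_t|\le5$ and $\pi_{t+1}\le e^{5\eta}\pi_t$. For $h<n$, the law of $s_h$ under $\pi_{t+1}$ is therefore at most $e^{5\eta n}\le2$ times its law under $\pi_t$. The terms with $h\ge n$ in the sum below total at most $H\delta$. Thus
$$\sum_{h\ge0}\gamma^h\,\mathbb E^{\pi_{t+1}}[v(s_h)\mid s_0=s]\le2\mathcal E_t(s).$$
Apply (1) and discard the nonnegative terms $\log Z_t(s_h)$ with $h\ge1$. ∎

Let $\underline L_t=\min_{i\le t}L_i$. By Lemma 2,
$$L_t\le\underline L_t+4\eta\sum_{i<t}\mathcal E_i.\tag{4}$$
Define the weighted regret by $G_0=0$ and $G_t=\rho G_{t-1}+\eta\underline L_t$. Since $\omega_t=\rho\omega_{t-1}+\eta$ and $\underline L_t$ is nonincreasing,
$$\underline L_t\le G_t/\omega_t\le1,\qquad G_t/\omega_t\text{ is nonincreasing in }t\ge1.\tag{5}$$

### 5.3 Lyapunov Drift Analysis with Stopping

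We use the constants
$$\bar\gamma=\frac\gamma\rho,\qquad k_0=\max\Big\{\log|\mathcal A|,\,1-\gamma+\frac\gamma e\Big\},\qquad k=k_0+\frac1n,$$
$$K=\frac k{1-\bar\gamma},\qquad D=\frac1{e(1-\bar\gamma)},\qquad M=2n^2K.$$
The step-size condition gives $\eta\lambda H\le1/(10n\log|\mathcal A|)$. Hence $1/\rho\le1+1/n$ and $1/(1-\bar\gamma)\le H(1+4\eta\lambda H)\le2H$.

Also, $k_0=\log|\mathcal A|$ unless $|\mathcal A|=2$ and $\gamma<1/2$. In that case, $k_0\le\min\{1,\log(1/\gamma)\}$. It follows that
$$1\le K-\bar\gamma D\le K\le K_0,\qquad\kappa=\min\Big\{\frac12,\frac{\log(1/\gamma)}{\log(1/\gamma)+k_0}\Big\}.\tag{6}$$

We follow the run until $T_0=\min\{T,\lceil n/(\eta\lambda)\rceil\}$, with $T_0=T$ if $\lambda=0$. The inequality $\rho^j\le1/(1+j\eta\lambda)$ gives $\eta/\omega_j\le1/j+\eta\lambda$, so
$$\sum_{t<T_0}\frac\eta{\omega_{t+1}}\le2n.\tag{7}$$

For a pair $x=(s,a)$ and $t\le T_0$, define the local errors
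$$X_i(x)=\mathcal E_i(s)+\xi_i(x)^2+\gamma P\mathcal E_i(x),\qquad c_t(x)=\Big(\sum_{i<t}\frac{\eta X_i(x)}{\omega_{i+1}}\Big)^{1/2}.$$
They satisfy
$$c_t\le2n,\qquad\sum_a\pi_i(a|s)X_i(s,a)\le2\mathcal E_i(s).\tag{8}$$
From here on, we consider only pairs with $\pi^*(a|s)>0$. Put
$$\ell_t(x)=\log\frac{\pi^*(a|s)}{\pi_t(a|s)},\qquad b_t(x)=\rho^tk-G_t(s)+\bar\gamma PG_t(x)+2\omega_tc_t(x).$$

**Lemma 3** (Pointwise drift). If $\omega_tc_t(x)\le1/n$, then $b_t(x)\ge\max\{\ell_t(x),(1-\rho^t)\ell_t(x)\}$.

*Proof.* The case $t=0$ is immediate. Subtracting $A_\lambda^{\pi^*}(x)=0$ gives
$$A_\lambda^{\pi_i}(x)=L_i(s)-\gamma PL_i(x)+\lambda\ell_i(x).$$
Bounding $\log Z_i$ by Lemma 2, we obtain
$$\ell_{i+1}\le\rho\ell_i+\eta\big[\gamma PL_i-L_{i+1}+|\xi_i|+4\eta\mathcal E_i\big].$$
Unroll this inequality with weights $w_i=\eta\rho^{t-1-i}$, which sum to $\omega_t\ge\eta$. We have
$$\sum_{i<t}w_iL_{i+1}\ge G_t,\qquad\sum_{i<t}w_i\underline L_i=\eta\rho^{t-1}L_0+G_{t-1}\le\frac{\eta\rho^t+G_t}\rho .$$
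Replace $PL_i$ by $P\underline L_i$ using (4). Since $\eta\sum_{i<t}X_i\le\omega_tc_t^2$, the terms containing $\mathcal E$ total at most $4\omega_t^2c_t^2\le\omega_tc_t$. By Cauchy–Schwarz, $\sum_iw_i|\xi_i|\le\omega_tc_t$.

Finally, $\ell_0=\log\pi^*(a|s)+\log|\mathcal A|$. Therefore
$$b_t\ge\ell_t-\rho^t\log\pi^*(a|s)=(1-\rho^t)\ell_t-\rho^t\log\pi_t(a|s),$$
which implies both bounds. ∎

Lemma 3 says that, while the local errors are small, an optimal action can be abandoned only if the regret after it exceeds the regret at the current state. When this happens, we charge the current regret to the successor states and stop tracking the pair. By (5), the charge remains sufficient at all later times.

To formalize this, set $\Psi_{n,t}=0$ and proceed backward through the depths $h=n-1,\dots,0$. Let
$$\psi_{h,t}(x)=b_t(x)^++\bar\gamma P\Psi_{h+1,t}(x).$$
Let $\tau_h(x)$ be the first $t\in\{0,\dots,T_0\}$ at which one of the following holds, or $\infty$ if there is no such time:

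- (S0) $\pi^*(a|s)<\delta/|\mathcal A|$;
- (S1) $\omega_tc_t(x)>1/n$;
- (S2) $G_t(s)\ge M$;
- (S3) $\psi_{h,t}(x)\ge K$.

Set $\Psi_{h,t}(x)=\psi_{h,t}(x)$ for $t<\tau_h(x)$, and $\Psi_{h,t}(x)=K$ otherwise. Let $\Psi_{h,t}(s)$ be its average over $a\sim\pi^*(\cdot|s)$. Then $0\le\Psi_{h,t}\le K$. The actions in (S0) have total probability less than $\delta$, so backward induction gives $\Psi_{h,0}(s)<K$. In particular, $\tau_h(x)\ge1$ unless (S0) holds.

Now draw a trajectory $x_0,x_1,\dots$ of $\pi^*$ with $s_0\sim\mu$, and write $\mathbb E_*$ for its expectation. Let
$$v_h=\min\{T_0,\tau_0(x_0),\dots,\tau_h(x_h)\},\qquad Y_h=c_{v_h}(x_h).$$
Thus $Y_h$ counts only the errors made before any of the pairs $x_0,\dots,x_h$ is stopped.

**Lemma 4** (Stopped drift). We have
$$\frac{G_{T_0}(\mu)}{\omega_{T_0}}\le\frac{K\rho^{T_0}}{\omega_{T_0}}+CnK\delta+Cn^3K\sum_{h<n}\gamma^h\,\mathbb E_*Y_h .$$

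*Proof.* Set $y_{n,t}=1$. For $h<n$, with $v=\min\{t,\tau_h(x)\}$, define
$$y_{h,t}(x)=2nMc_v(x)+3K\,\mathbb 1\{\text{(S0)}\}+\big(1+\tfrac1n\big)\bar\gamma Py_{h+1,v}(x),$$
and let $y_{h,t}(s)$ be its $\pi^*$-average. We prove by backward induction that, at every state and for all $t\le T_0$,
$$G_t\le\rho^tK+\omega_ty_{h,t},\qquad G_t+\Psi_{h,t}\le\rho^tK+(1-\rho^t)D+\omega_ty_{h,t}.\tag{9}$$
For $h=n$, this follows from (5). Assume it holds at depth $h+1$.

*Step 1: Until the stopping time.* Let $t\le\tau_h(x)$ and $\hat y=2c_t(x)+\bar\gamma Py_{h+1,t}(x)$. Then $(1+1/n)\hat y\le y_{h,t}(x)$. The definition of $b_t$, the induction hypothesis and the identity $k+\bar\gamma K=K$ give
$$G_t(s)+b_t(x)\le\rho^tK+\omega_t\hat y,\tag{10}$$
$$G_t(s)+b_t(x)+\bar\gamma P\Psi_{h+1,t}(x)\le\rho^tK+(1-\rho^t)\bar\gamma D+\omega_t\hat y.\tag{11}$$

*Step 2: From the stopping time on.* We claim that, for $t\ge\tau:=\tau_h(x)$,
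$$G_t(s)+(1-\rho^t)(K-\bar\gamma D)\le\omega_ty_{h,t}(x).\tag{12}$$
Under (S0), the left side is at most $\omega_t(1+\lambda K)\le3K\omega_t$, as required.

Otherwise $\tau\ge1$. After division by $\omega_t$, the left side is nonincreasing in $t$, by (5) and $1-\rho^t=\lambda\omega_t$. The right side becomes constant for $t\ge\tau$. It therefore suffices to check $t=\tau$.

- Suppose (S1) holds. Since $G_{\tau-1}(s)<M$, the left side is at most $M+1+K\le2M\le2nM\omega_\tau c_\tau$.

- Suppose (S2) holds and (S1) does not. Lemma 3 gives $b_\tau\ge-\log(|\mathcal A|/\delta)\ge-K-n/4$. By (10) and $G_\tau\ge2n^2K$,
$$\omega_\tau y_{h,\tau}(x)\ge\big(1+\tfrac1n\big)\big(G_\tau-2K-\tfrac n4\big)\ge G_\tau+K.$$

- Suppose (S3) holds. Then $b_\tau>0$, because $\bar\gamma P\Psi_{h+1,\tau}<K$. The left side of (11) is at least $G_\tau+K$, which gives (12).

*Step 3: Averaging over actions.* Let $q=\pi_t(a|s)/\pi^*(a|s)$, whose $\pi^*$-average is at most $1$. For $t<\tau_h(x)$, Lemma 3 gives $-b_t\le(1-\rho^t)\log q$. Hence
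$$-b_t\le(1-\rho^t)(q-1),\qquad b_t^-\le(1-\rho^t)q/e.$$
Substitution into (10) and (11) yields
$$G_t(s)\le\rho^tK+(1-\rho^t)(q-1)+\omega_ty_{h,t}(x),$$
$$G_t(s)+\Psi_{h,t}(x)\le\rho^tK+(1-\rho^t)(\bar\gamma D+q/e)+\omega_ty_{h,t}(x).$$
For $t\ge\tau_h(x)$, both inequalities follow from (12), since $K-\bar\gamma D\ge1$ and $\Psi_{h,t}(x)=K$. Averaging over $a$ and using $\bar\gamma D+1/e=D$ proves (9).

Finally, take $h=0$ and $t=T_0$ in (9), and unroll $y_{0,T_0}$ along the trajectory. For $h\le n$, we have $((1+1/n)\bar\gamma)^h\le e^2\gamma^h$. At each depth, (S0) has probability at most $\delta$, and the terminal term is at most $e^2\delta$. ∎

### 5.4 Analysis of the Distributional Shift

Define
$$W_{h,t}=\exp\Big(\sum_{j\le h}b_t(x_j)^+\Big),\qquad W_h=\max_{t<v_h}W_{h,t},$$
with $W_h=1$ if $v_h=0$. By Lemma 3, $W_h$ bounds the likelihood ratio of $\pi^*$ to $\pi_t$ along the trajectory for every $t<v_h$.

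A single step can contribute a factor of order $|\mathcal A|^H$ to this ratio. The next lemma shows that, at the relevant moment, the ratio behaves as if each step contributed only $e^k\approx|\mathcal A|$.

**Lemma 5.** Let $\beta_0=\log(1/\bar\gamma)/k$ and $\beta=\min\{1,\beta_0\}$. For $h<n$,
$$\gamma^h\,\mathbb E_*W_h^\beta\le Cn^6K/\gamma .$$

*Proof. Step 1: A fixed iteration.* The function $\varphi(z)=ze^{-\beta_0z}$ is unimodal on $[0,\infty)$, and the choice of $\beta_0$ gives $\varphi(\bar\gamma K)=\varphi(K)$. Consequently,
$$pe^{\beta_0(z-p)}\le z\qquad\text{whenever }0\le p\le\min\{z,\bar\gamma K\}\text{ and }z\le K.\tag{13}$$

Fix $t<T_0$. Set $I_0=1$, $I_{h+1}=\bar\gamma^{h+1}W_{h,t}^{\beta_0}\mathbb 1\{t<v_h\}$ and $z_h=\Psi_{h,t}(x_h)$. On $\{t<v_h\}$, we have $b_t(x_h)^+=z_h-p$, where $p=\bar\gamma\,\mathbb E_*[z_{h+1}|x_h]$. By (13), $I_hz_h$ is a supermartingale. Hence $\mathbb E_*[I_hz_h]\le K$.

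Convexity gives $e^{\beta_0z}\le1+e^{\beta_0K}z/K$ on $[0,K]$. Moreover, $\bar\gamma e^{\beta_0K}=\bar\gamma^{-\bar\gamma/(1-\bar\gamma)}\le e$. Therefore
$$\mathbb E_*I_{h+1}\le\bar\gamma\,\mathbb E_*[I_he^{\beta_0z_h}]\le\bar\gamma\,\mathbb E_*I_h+e.$$
It follows that $\mathbb E_*I_{h+1}\le2eH$. Since $W_{h,t}\ge1$,
$$\gamma^h\,\mathbb E_*\big[W_{h,t}^\beta\mathbb 1\{t<v_h\}\big]\le2eH/\gamma.\tag{14}$$

*Step 2: All iterations.* Suppose $1\le t'\le t<\tau_j(x)$. Then $G_{t'}(s),G_t(s)\le M$ and $\bar\gamma PG_t(x)\le b_t(x)+G_t(s)\le2M$. At every state, the recursion for $G$ and (5) give
$$G_t\ge\rho^{t-t'}G_{t'},\qquad G_{t'}\ge\frac{\omega_{t'}}{\omega_t}G_t\ge\frac{t'}tG_t .$$
Since $\eta\lambda t\le n$ for $t<T_0$, we obtain
$$b_t(x)-b_{t'}(x)\le(n+2)M\,\frac{t-t'}t+\frac2n .$$

Let $\vartheta=1/(2n^2M)$. Consider the grid consisting of $0$ and the integers $\lceil(1+\vartheta)^i\rceil<T_0$, $i\ge0$. It has at most $Cn^5K$ points. For each $t<v_h$, some grid point $t'\le t$ satisfies $b_t(x_j)^+\le b_{t'}(x_j)^++3/n$ for all $j\le h$. Hence $W_{h,t}\le e^3W_{h,t'}$. Summing (14) over the grid proves the lemma. ∎

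### 5.5 Convergence of Natural Actor-Critic

The arithmetic-geometric mean inequality gives $\rho^t/\omega_t\le e^{-\eta\lambda t/2}/(\eta t)$. If $T_0<T$, this bound is at most $\delta$ at $t=T_0$. Combining (4), (5) and Lemma 4, we get
$$\mathbb E\Delta_T\le\Gamma_T+CnK\delta+Cn^3K\,\mathbb E\sum_{h<n}\gamma^h\,\mathbb E_*Y_h.\tag{15}$$
Let $U(s)=2\sum_{t<T_0}\eta\,\mathcal E_t(s)/\omega_{t+1}$. By (7), $\mathbb E\,U(\mu)\le2n^2\delta$.

*Proof of Theorem 1.* For $t<v_h$, Lemma 3 gives
$$\prod_{j\le h}\frac{\pi_t(a_j|s_j)}{\pi^*(a_j|s_j)}\ge\frac1{W_h}.$$
A change of measure and (8) yield
$$\gamma^h\,\mathbb E_*\Big[\frac{X_t(x_h)\mathbb 1\{t<v_h\}}{W_h}\Big]\le2\gamma^h\,\mathbb E^{\pi_t}\mathcal E_t(s_h)\le2\mathcal E_t(\mu).$$
Summing over $t$ with weights $\eta/\omega_{t+1}$ gives $\gamma^h\mathbb E_*[Y_h^2/W_h]\le U(\mu)$.

Let $\kappa'=\beta/(1+\beta)\le1/2$. Since $Y_h\le2n$,
$$Y_h\le(2n)^{1-2\kappa'}\big(Y_h^2/W_h\big)^{\kappa'}\big(W_h^\beta\big)^{1-\kappa'}.$$
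Apply Hölder's inequality and Lemma 5, and then Jensen's inequality over the run. This gives
$$\mathbb E\,\gamma^h\mathbb E_*Y_h\le Cn^7K\delta^{\kappa'}/\gamma .$$
Finally, $\log(1/\bar\gamma)\ge\log(1/\gamma)-1/n$, $k=k_0+1/n$ and $k_0\ge\log2$. By (6), $\kappa'\ge\kappa-2/n$, so $\delta^{\kappa'}\le2\delta^\kappa$. Substitution into (15) completes the proof. ∎

*Proof of Theorem 2.* For $t<\tau_h(x)$, we have $\ell_t(x)\le b_t(x)\le K$, so $\pi^*(a|s)\le e^K\pi_t(a|s)$. By (8), $\mathbb E_*[Y_h^2\mid s_h]\le e^KU(s_h)$. Cauchy–Schwarz then gives
$$\sum_{h<n}\gamma^h\,\mathbb E_*Y_h\le He^{K/2}\,\mathbb E_{s\sim d_\mu^{\pi^*}}\sqrt{U(s)}\le He^{K/2}C_\mu\sqrt{U(\mu)}.$$
Since $e^K\le e^2|\mathcal A|^H$ and $C_\mu\ge1$, the result follows from (15). ∎

*Proof of Corollary 1.* We may assume that $\epsilon$ is small. Take $B=10R+H(r_{\max}+\log|\mathcal A|)$ and
$$\delta=\Big(\frac\epsilon{\log^{12}(1/\epsilon)}\Big)^{1/\kappa},\qquad T=\Big\lceil\frac{\log^3(1/\epsilon)}{\bar\lambda}\Big\rceil,\qquad\eta=\frac1{10nB}.$$
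Then $n=\Theta(\log(1/\epsilon))$, and the bound in Theorem 1 is $o(\epsilon)$, uniformly in $\lambda\in[0,1]$. Proposition 1 gives the stated widths and sample sizes. If $C_\mu<\infty$, replace $\kappa$ by $1/2$ and use Theorem 2. ∎

### 5.6 Proof of the Lower Bounds

We again take $B=1$. In both constructions, all actions other than action 1 are identical. The *logit* at a state is $\log(\pi_t(1|s)/\pi_t(2|s))$.

*Proof of Theorem 3(a).* Let $h=\lceil\log(1/\delta)/\log(|\mathcal A|/\gamma)\rceil$. Then
$$(\gamma/|\mathcal A|)^h\le\delta,\qquad\gamma^h\ge\gamma\delta^\kappa,\qquad H(h+1)\le n.$$
The states are $0,\dots,h$ and an absorbing sink, and the process starts at $0$. At each $j\le h$, action 1 earns $r=1/n$. It leads to $j+1$ if $j<h$. All other transitions lead to the sink, and all other rewards are zero. The only nonzero error is
$$\xi_t(h,a)=\pi_t(1|h)-\mathbb 1\{a=1\}.$$

The policy at the sink remains uniform and has value $V_\circ=\lambda H\log|\mathcal A|$. At $j<h$, the Q-value of action 1 exceeds that of action 2 by at most $Hr$. Hence $\pi_t(1|j)\le e^{Hr\omega_t}/|\mathcal A|$. At $h$, the logit is $(r-1)\omega_t$, so $\pi_t(1|h)\le\min\{1/2,e^{(r-1)\omega_t}\}$. The run is accurate, because
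$$\|\xi_t\|_t^2\le(\gamma/|\mathcal A|)^h\,e^{(hHr+r-1)\omega_t}\le\delta .$$

Let $w_j=V_\lambda^{\pi_t}(j)-V_\circ$ and $w_j^*=V_\lambda^{\pi^*}(j)-V_\circ$. Then $w_h\le r/2$ and $w_h^*\ge r-\lambda\log|\mathcal A|\ge3r/4$. For $j<h$, the Bellman equations give $w_j\le F(w_{j+1})$ and $w_j^*=F(w_{j+1}^*)$, where
$$F(w)=\lambda\log\frac{e^{(r+\gamma w)/\lambda}+|\mathcal A|-1}{|\mathcal A|},$$
or $F(w)=(r+\gamma w)^+$ if $\lambda=0$.

The map $F$ is nondecreasing and preserves $[0,\infty)$. On that interval, the condition on $\lambda$ gives
$$F'\ge\gamma\big(1-|\mathcal A|e^{-r/\lambda}\big)\ge\gamma\Big(1-\frac1{2h}\Big).$$
Iterating $h$ times, we conclude that
$$\Delta_t\ge F^{\circ h}(3r/4)-F^{\circ h}(r/2)\ge\frac{\gamma^hr}8\ge\frac{\gamma\delta^\kappa}{8n}.\qquad∎$$

*Proof of Theorem 3(b).* Put $g=\frac12\sqrt{|\mathcal A|^H\delta}$. Let $\mu$ be uniform on the states $0,1,2$, so that $C_\mu^2\le3$.

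States 1 and 2 are absorbing. At state 1, action 1 earns $1/H$ and the other actions earn nothing. At state 2, every action earns $(1-g)/H$. At state 0, rewards are zero, action 1 leads to state 1, and the other actions lead to state 2.

We introduce no errors at states 1 and 2. Then $V_0^{\pi_t}(1)=1-q_t$, where
$$q_t=q(\eta t/H),\qquad q(z)=\frac{|\mathcal A|-1}{e^z+|\mathcal A|-1}.$$
At state 0, the Q-values of actions 1 and 2 differ by $\gamma(g-q_t)$.

Let $t_1$ be the first time at which $q_t\le g$. Then $\eta t_1\le H\log(|\mathcal A|/g)+1$. Before $t_1$, use exact updates. From $t_1$ on, set $\xi_t(0,\cdot)=-A_0^{\pi_t}(0,\cdot)$, which freezes the policy at state 0.

The function $q$ is decreasing and is the derivative of $\log(1-q)$. The frozen logit is therefore
$$\gamma\eta\sum_{t<t_1}(g-q_t)\le\eta t_1g-\gamma H\log\big(|\mathcal A|(1-g)\big)\le\log2-\gamma H\log|\mathcal A|,$$
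provided that $c$ is small enough. Since $\gamma H+1=H$, we have $\pi_t(1|0)\le4|\mathcal A|^{-H}$ for $t\ge t_1$. Thus $\|\xi_t\|_t^2\le4|\mathcal A|^{-H}g^2=\delta$.

The logit at state 0 is never positive, so a suboptimal action is always taken there with probability at least $1/2$. Each such action loses $\gamma g$. Hence $\Delta_t\ge\gamma g/6$. ∎

## 6 Conclusion

On-policy accuracy is enough for natural actor-critic to reach global near-optimality, with or without entropy regularization. In an arbitrary MDP, the worst-case gap is $\delta^\kappa$ up to logarithmic factors. An exploratory initial distribution restores the square-root rate, and on-policy action sampling then costs a factor of $|\mathcal A|^{1/(1-\gamma)}$ in mean-square error. We have not determined whether the errors of SGD and temporal difference learning can attain these lower bounds.

## References

[1] S. Cayci, N. He, R. Srikant. Finite-time analysis of entropy-regularized neural natural actor-critic algorithm. *TMLR*, 2024. Numbering refers to the 2022 version, arXiv:2206.00833.

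[2] S. Cayci, N. He, R. Srikant. Convergence of entropy-regularized natural policy gradient with linear function approximation. *SIAM J. Optim.* 34(3), 2024.

[3] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[4] L. Wang, Q. Cai, Z. Yang, Z. Wang. Neural policy gradient methods: Global optimality and rates of convergence. arXiv:1909.01150.

[5] C. Alfano, R. Yuan, P. Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. arXiv:2301.13139.

[6] Y. Hu, Z. Ji, M. Telgarsky. Actor-critic is implicitly biased towards high entropy optimal policies. arXiv:2110.11280.

[7] Y. Li, G. Lan. Policy mirror descent inherently explores action space. arXiv:2303.04386.

[8] C. Ju, G. Lan. Auto-exploration for online reinforcement learning. arXiv:2512.06244.

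[9] A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. arXiv:2007.08459.

[10] Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297.

[11] A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

[12] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[14] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4, 1959.

[15] S. Bubeck, R. Munos. Open loop optimistic planning. *COLT*, 2010.

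[16] S. Cayci, S. Satpathi, N. He, R. Srikant. Sample complexity and overparameterization bounds for temporal-difference learning with neural network approximation. *IEEE Trans. Automat. Control*, 2023.

[17] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

## Appendix A: Proof of Lemma 1

Let $l=m/2$ and $w_i=\theta_i(0)$ for $i\le l$.

For (ii), set
$$\chi=\sup_{\|x\|_2=1}\frac1l\,\#\{i\le l:|w_i^\top x|\le R_0/\sqrt m\}.$$
Only the neurons counted here and their copies can change activation within $\mathcal B_{m,R_0}(\theta(0))$, and each contributes at most $R_1/m$. This proves (ii). Each slab has Gaussian measure at most $R_0/\sqrt m$, and slabs have VC dimension $O(d)$. The Vapnik–Chervonenkis inequality gives the bound on $\mathbb E\chi^2$.

For (i), let $\phi_x(w)=x\mathbb 1\{w^\top x>0\}$. Let $\mathcal H$ consist of the finite combinations $\sum_x\alpha_x\phi_x$ with $\|x\|_2\le1$ and $\sum_x|\alpha_x|\le1$. Define
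$$\zeta=\sup_{\phi\in\mathcal H}\Big(\mathbb E_w\|\phi(w)\|_2-\frac1l\sum_i\|\phi(w_i)\|_2\Big).$$
Suppose that $g\in\mathcal F_{\bar\nu}$ is represented by the map $v$. For a finite subset $X$ of the unit ball, the minimax theorem gives
$$\min_{\|v_i\|_2\le\bar\nu}\max_{x\in X}\Big|g(x)-\frac1l\sum_iv_i^\top\phi_x(w_i)\Big|\le\sup_{\phi\in\mathcal H}\Big(\mathbb E_w[v(w)^\top\phi(w)]-\frac{\bar\nu}l\sum_i\|\phi(w_i)\|_2\Big)\le\bar\nu\zeta .$$
By compactness, one choice of $(v_i)$ satisfies this bound for all $x$. Setting $v_{i+l}=v_i$ and $u_i=o_iv_i/\sqrt m$ proves (i).

It remains to bound $\zeta$. The vector-contraction inequality [17] states that the Rademacher average of a 1-Lipschitz function of a vector-valued class is at most $\sqrt2$ times the Rademacher average of the class with an independent sign for each coordinate. Together with symmetrization, it gives
$$\mathbb E\zeta\le\frac{2\sqrt2}l\,\mathbb E\sup_{\phi\in\mathcal H}\sum_i\sigma_i^\top\phi(w_i)\le\frac{2\sqrt2}l\,\mathbb E\max_I\Big\|\sum_{i\in I}\sigma_i\Big\|_2 .$$
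Here the $\sigma_i$ are independent and uniform on $\{-1,1\}^d$, and $I$ ranges over the at most $(l+1)^d$ sets of the form $\{i:w_i^\top x>0\}$.

Hoeffding's inequality, with a union bound over these sets and a $1/2$-net of the unit sphere, yields $\mathbb E\zeta\le C\sqrt{d\log m/m}$. Changing one $w_i$ changes $\zeta$ by at most $1/l$, so the Efron–Stein inequality gives $\operatorname{Var}\zeta\le1/l$. Hence $\mathbb E\zeta^2\le Cd\log m/m$. ∎
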